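# Cross-Validation for Binary Classification by Real-Valued Functions: Beyond Sanity-Check Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony and Holden bounded the amount by which margin-based holdout and $m$-fold cross-validation estimates can understate the error of a real-valued classifier. Their bound multiplies the complexity of the function class by $m$, so it is weaker than the bound for resubstitution. They asked whether sensible algorithms admit something better, and we show that they do. Our main result covers every algorithm that minimises a convex penalty subject to margin constraints, with ties at the margin counted as errors. It has no factor $m$ and no $\sqrt{m/n}$ term, and it involves only local covering numbers. For strongly convex penalties on bounded classes the complexity is *divided* by the number of folds. At margin $\gamma$ and fixed confidence, where resubstitution has estimation error $O(d/n)$, cross-validation with $m\ge1/\gamma$ folds has estimation error $O\big((d\ln(e\gamma m)/(\gamma m)+\sqrt d)/n\big)$. Both terms are optimal, and some restriction on the algorithm is necessary.

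**Keywords:** Cross-Validation, Holdout, Margin, Covering Numbers, Convex Penalties, Support Vector Machines

## 1 Introduction

A classifier is often trained on a whole sample, and its error is then estimated by cross-validation. Anthony and Holden [3] studied how optimistic this estimate can be when the classifier is a real-valued function that separates its $n$ training examples with margin $\gamma$. Write $d$ informally for the complexity of the function class at scale $\gamma$. With $m$ folds and fixed confidence, their main theorem bounds the estimation error by a quantity of order
$$\frac{m(d+\ln m)}{n}+\sqrt{\frac mn}.$$
The resubstitution estimate, which here is zero, already has estimation error $O(d/n)$. Their result is therefore a 'sanity-check' bound in the sense of Kearns and Ron [17]. They showed that their method cannot improve on resubstitution, and left open whether another method can do so for natural algorithms.

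We answer this question for algorithms that are unaffected by examples lying strictly beyond their margin. These include all minimisers of convex penalties over convex classes. For such algorithms the $m$ dependent folds give the confidence of one test set of size proportional to $n$. Refitting on the whole sample then costs only the complexity of the *change* in the hypothesis. For strongly convex penalties on bounded classes, the resulting estimation error has order
$$\frac dn\cdot\frac{\ln(e\gamma m)}{\gamma m}+\frac{\sqrt d}{n}\qquad(m\ge 1/\gamma),$$
and we prove matching lower bounds.

Section 2 fixes the framework and Section 3 reviews earlier results. Section 4 describes the algorithms. The main probability theorems are in Section 5, and Section 6 treats strongly convex penalties. Section 7 gives upper and lower bounds in terms of the fat-shattering dimension, and Section 8 gives applications. The proofs are collected in Section 9, and Section 10 lists some open questions.

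## 2 Error estimation

Let $P$ be a distribution on $Z=X\times\{-1,1\}$, let $\mathcal H$ be a class of real functions on $X$, and fix $\gamma>0$. For $z=(x,y)$ write $f[z]=yf(x)$. Put
$$\mathrm{er}_P(f)=P\{\mathrm{sgn}f(x)\ne y\},\qquad \mathrm{er}^\gamma_P(f)=P\{f[z]<\gamma\}.$$
Note that $\mathrm{er}_P(f)\le P\{f[z]\le0\}$. For a sample $\mathbf w$, let $\mathrm{er}^\gamma_{\mathbf w}(f)$ be the fraction of its examples with $f[z]<\gamma$. We say that $f$ *fits* $\mathbf w$ if this fraction is zero.

An algorithm $L$ maps each finite sample to a member of $\mathcal H$, or to the zero function, which signals failure. We take $L$ to be deterministic and independent of the order of the examples. The usual measurability conditions are assumed throughout.

The training sample $\mathbf z\sim P^n$ is divided into $m\geq2$ folds $\mathbf z_1,\dots,\mathbf z_m$, each of size $b=n/m$. We always write
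$$h=L(\mathbf z),\qquad h_i=L(\mathbf z\backslash\mathbf z_i).$$
The holdout and cross-validation estimates of [3] are
$$\mathrm{est}_{H}=\mathrm{er}^\gamma_{\mathbf z_m}(h_m),\qquad \mathrm{est}_{CV}=\frac1m\sum_{i=1}^m\mathrm{er}^\gamma_{\mathbf z_i}(h_i).$$
As in [3], we bound the amount by which $\mathrm{er}_P(h)$ can exceed an estimate.

The covering number $\mathcal N_\infty(\mathcal F,\epsilon,k)$ is the least $N$ such that, on any $k$ points, some $N$ members of $\mathcal F$ approximate every member to within less than $\epsilon$ at every point. For $\delta\in(0,1)$ we put
$$t=\ln(4/\delta),\qquad B=\ln\mathcal N_\infty(\mathcal H,\gamma/2,n)+t.$$
The letters $C,c$ denote positive absolute constants, which may change between occurrences.

## 3 Previous related work

### 3.1 Sanity-check bounds

The result we improve is the following. A *$\gamma$-margin algorithm* is one whose output fits its input.

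**Theorem 1 (Anthony and Holden [3], Theorems 6 and 7)** *Let $\mathcal H$ map into $[-1,1]$, let $\gamma<1$ and $n>m\ge3$, and let $L$ be a $\gamma$-margin algorithm. With probability at least $1-\delta$,*
$$\mathrm{er}_P(h)<\mathrm{est}_{CV}+\max\left\{\sqrt{\frac{2m}n},\ \frac{2m}n\log_2\frac{2m}\delta+\frac{4m}n\log_2\mathcal N_\infty(\mathcal H,\gamma/2,n+n/m)\right\}.$$
*The same holds for $\mathrm{est}_H$, with $2/\delta$ in place of $2m/\delta$.*

Other sanity-check bounds appear in [10, 17].

### 3.2 Resubstitution bounds

The benchmark is the following bound, which we quote in the form given in [3].

**Theorem 2 ([4, 20])** *For $\mathcal H$ and $\gamma$ as in Theorem 1, with probability at least $1-\delta$, every $f\in\mathcal H$ that fits $\mathbf z$ has $\mathrm{er}_P(f)<\frac4n\big(\ln\mathcal N_\infty(\mathcal H,\gamma/2,2n)+t\big)$.*

Larsen and Schalburg [18] found the optimal uniform margin bound for halfspaces. For the hard-margin support vector machine with inputs in the unit ball and margin $\gamma$, Hanneke and Kontorovich [14] proved the sharp bound $C(\gamma^{-2}+t)/n$. Since estimates are nonnegative, each of these results also bounds the optimism of cross-validation. A real improvement of Theorem 1 must therefore go below them.

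### 3.3 Stability and support examples

Blum, Kalai and Langford [6] showed that cross-validation estimates the average error of the $h_i$ at least as well as a single fold does. Stronger conclusions hold under quantitative stability assumptions [1, 5, 16]. In general, however, cross-validation does not match a test set of size $n$ [19].

The closest results concern stable compression schemes [7, 9, 12]. Campi and Garatti [9] bound the error of a consistent scheme that retains $k$ examples by $k/n+\tilde O(\sqrt{k+1}/n)$. For the algorithms considered below, this settles the leave-one-out case $m=n$, which [3] excludes. It does not describe what happens when every fold contains many of the retained examples, and that is the case of main interest here.

## 4 Using the structure of the algorithm

### 4.1 Conservative algorithms and support algorithms

Write $\mathbf wz$ for the sample $\mathbf w$ with the example $z$ added.

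**Definition 3** *The algorithm $L$ is* conservative *if $L(\mathbf wz)=L(\mathbf w)$ whenever $L(\mathbf w)[z]\ge\gamma$. It is a* support algorithm *if, in addition, $L(\mathbf wz)=L(\mathbf w)$ whenever $L(\mathbf wz)[z]>\gamma$.*

These are margin versions of conditions familiar from compression and geometric optimisation [7, 8, 9, 13]. They do not limit how far an example inside the margin can move the hypothesis.

Let $\Omega:\mathcal H\to[0,\infty)$ be a penalty. The *penalised algorithm* returns the function of least penalty that fits the sample, or zero if no function fits. We assume that the minimiser exists and is unique whenever some function fits.

**Lemma 4** *Every penalised algorithm is conservative. If $\mathcal H$ and $\Omega$ are convex, it is a support algorithm.*

**Proof** A minimiser that satisfies an additional constraint remains the minimiser, which gives the first claim. Now suppose that $f=L(\mathbf wz)$ has $f[z]>\gamma$ and that $g=L(\mathbf w)\neq f$. Then $\Omega(g)<\Omega(f)$. For small $\tau>0$, the function $(1-\tau)f+\tau g$ fits $\mathbf wz$ and has smaller penalty than $f$, a contradiction. □

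### 4.2 Counting ties

Let $V(f)=\{z:f[z]\le\gamma\}$, and let $\hat R_i$ be the fraction of $\mathbf z_i$ that lies in $V(h_i)$. Define
$$\mathrm{est}^+_{CV}=\frac1m\sum_{i=1}^m\hat R_i.$$
This equals $\mathrm{est}_{CV}$ unless some held-out example has margin exactly $\gamma$.

## 5 Results for real-valued cross-validation

### 5.1 Local covering numbers

Before seeing the data, choose for each possible output $g$ and each integer $r\ge0$ a class of functions $\mathcal H_r(g)$ such that
$$2\ln\mathcal N_\infty(\mathcal H_r(g),\gamma/2,n)\le r.\tag{1}$$
We regard these classes as neighbourhoods of $g$. The *refitting complexity* of fold $i$, and its average, are
$$r_i=\inf\{r:h\in\mathcal H_r(h_i)\},\qquad \bar r=\frac1m\sum_{i=1}^m r_i.$$

One can always arrange that $r_i\le\lceil2B\rceil$ when $h\in\mathcal H$, by taking the larger neighbourhoods to be $\mathcal H$ itself. The value can be much smaller. Suppose that $\mathcal H$ is the unit ball of a norm, and take $\mathcal H_r(g)=g+\rho\mathcal H$ with the largest $\rho\in\{0,2,1,\frac12,\frac14,\dots\}$ that (1) allows. Then $r_i=0$ if $h=h_i$, and otherwise
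$$r_i\le\left\lceil2\ln\mathcal N_\infty\left(\mathcal H,\frac{\gamma}{4\|h-h_i\|},n\right)\right\rceil.$$
Thus the less the hypothesis moves, the coarser is the scale at which the class is covered.

### 5.2 Main probability theorems

The first result removes the factor $m$ from the complexity term of Theorem 1 and makes that term local. It needs no convexity.

**Theorem 5** *Let $L$ be conservative and fix $\eta\in(0,1]$. With probability at least $1-\delta$, if $h$ fits $\mathbf z$ then*
$$(1-\eta)\,\mathrm{er}_P(h)\le\mathrm{est}_H+\frac{Cr_m}n+\frac{Cmt}{\eta n}.$$
*The same holds with $\mathrm{est}_{CV}$ and $\bar r$ in place of $\mathrm{est}_H$ and $r_m$.*

Our main theorem removes the remaining factor $m$.

**Theorem 6** *Let $L$ be a support algorithm and fix $\eta\in(0,1]$. For any $m\ge2$ dividing $n$, with probability at least $1-\delta$, if $h$ fits $\mathbf z$ then*
$$(1-\eta)\min\{\mathrm{er}_P(h),\tfrac12\}\le\mathrm{est}^+_{CV}+\frac{C\bar r}n+\frac{Ct}{\eta n}.$$

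Using only the neighbourhoods $\{g\}$ and $\mathcal H$ gives a bound in the same terms as Theorem 1.

**Corollary 7** *Let $L$ be a support algorithm. With probability at least $1-\delta$, if $h$ fits $\mathbf z$ then*
$$\mathrm{er}_P(h)\le\mathrm{est}^+_{CV}+\frac Cn\left(\min\Big\{B,\frac{B^2}m\Big\}+\sqrt{Bt}\right).$$

### 5.3 Discussion

**Comparison with the earlier bounds.** The error term of Corollary 7 is smaller than that of Theorem 1 by a factor of order at least $m$, and its order never exceeds that of Theorem 2. At fixed confidence it falls to $O(\sqrt B/n)$ as $m$ grows. The corollary gains over resubstitution only when $m\gg B$. Most folds then leave the hypothesis unchanged, and one could also argue from the support counts of [9]. Theorem 6, and its refinement in the next section, give gains with far fewer folds.

**The barrier to better bounds.** The impossibility argument of [3, Section 5.3] concerns statements made for all choices of $h,h_1,\dots,h_m$ that fit their samples. Our proofs use the fact that one algorithm produces all these functions. Theorem 11 shows that an assumption on this algorithm cannot be avoided.

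## 6 Strongly convex penalties

### 6.1 The cost of refitting

In this section $\mathcal H$ is convex and $L$ is the penalised algorithm for a *strongly convex* penalty. By this we mean that
$$\Omega(\alpha f+(1-\alpha)g)\le\alpha\Omega(f)+(1-\alpha)\Omega(g)-\alpha(1-\alpha)|f(x)-g(x)|^2\tag{2}$$
for all $f,g\in\mathcal H$, $x\in X$ and $\alpha\in[0,1]$. Define
$$D(\mathbf w)=\inf\{\Omega(f):f\in\mathcal H,\ f[z]\ge2\gamma\text{ for all }z\text{ in }\mathbf w\},\qquad \Delta=\Omega(h)-\frac1m\sum_{i=1}^m\Omega(h_i).$$
The complexity of the whole problem is $D(\mathbf z)/\gamma^2$. Indeed, the method of [14] shows that with probability at least $1-\delta$,
$$\mathrm{er}_P(h)\le\frac Cn\left(\frac{D(\mathbf z)}{\gamma^2}+t\right).\tag{3}$$
We verify this resubstitution bound in Section 9.4. The increment $\Delta$ can be read off from the fits that cross-validation already performs.

### 6.2 Performance bounds

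**Theorem 8** *Fix $\theta\ge1$ and $\eta\in(0,1]$. With probability at least $1-\delta$, if $D(\mathbf z)<\infty$ then*
$$(1-\eta)\min\{\mathrm{er}_P(h),\tfrac12\}\le\mathrm{est}^+_{CV}+C\,\frac{\Delta\ln(e\theta)+D(\mathbf z)/\theta}{\gamma^2n}+\frac{Ct}{\eta n}.$$

For bounded classes, $\Delta$ is automatically small.

**Theorem 9** *Suppose also that $\mathcal H$ maps into $[-1,1]$, that $\gamma\le1$ and that $m\ge1/\gamma$. Fix $d>0$. With probability at least $1-\delta$, if $D(\mathbf z)\le\gamma^2d$ then*
$$\min\{\mathrm{er}_P(h),\tfrac12\}\le\mathrm{est}^+_{CV}+\frac Cn\left(d\,\frac{\ln(e\gamma m)}{\gamma m}+\sqrt{dt}+t\right).$$

The number of folds needed to improve on the complexity term of (3) depends only on $\gamma$, however large $d$ is. At fixed confidence the bound is sharp, including the logarithm.

**Theorem 10** *Fix $\gamma\le1/4$ and an integer $m\ge e/\gamma$. Let $d$ be a sufficiently large integer and let $n\ge d^2$ be a multiple of $m$. Each of the following holds for some convex class mapping into $[-1,1]$, some strongly convex penalty and some $P$.*

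1. *With probability at least $9/10$, $D(\mathbf z)\le C\gamma^2d$ and $\displaystyle\frac12\ge\mathrm{er}_P(h)\ge\mathrm{est}^+_{CV}+\frac d{2n}\cdot\frac{\ln(\gamma m)}{\gamma m}$.*
2. *With probability at least $1/4$, $D(\mathbf z)\le C\gamma^2d$ and $\displaystyle\frac12\ge\mathrm{er}_P(h)\ge\mathrm{est}^+_{CV}+\frac{\sqrt d}{2n}$.*

## 7 Dimension-based bounds

Recall that $\mathrm{fat}_{\mathcal H}(\epsilon)$ is the largest number of points on which, for suitable thresholds, members of $\mathcal H$ realise every pattern of being at least $\epsilon$ above or at least $\epsilon$ below the thresholds. Let $\mathcal H$ map into $[-1,1]$, let $\gamma<1$, and suppose that $d=\mathrm{fat}_{\mathcal H}(\gamma/8)$ lies between $1$ and $n$. The covering bound of Alon et al. [2] (see [3, Theorem 13]) gives $B\le Cd\ln^2(n/\gamma)+t$. Up to logarithmic factors, Corollary 7 therefore bounds the estimation error of every support algorithm by
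$$\frac{\min\{d,d^2/m\}+\sqrt d}n.$$
The next result shows that this rate is correct. It also shows that, for merely conservative algorithms, no choice of $m$ improves on $d/n$.

**Theorem 11** *Let $\gamma<1$, let $d$ exceed a suitable absolute constant, let $n\ge2d$, and let $m$ divide $n$, with $2\le m\le n/2$. Each of the following holds with probability at least $c$, for some $P$ and some class mapping into $[-1,1]$ whose fat-shattering dimension is at most $Cd$ at every scale.*

1. *For a certain support algorithm, $h$ fits $\mathbf z$ and $\mathrm{er}_P(h)\ge\mathrm{est}^+_{CV}+c(\min\{d,d^2/m\}+\sqrt d)/n$.*
2. *For a certain conservative algorithm, $h$ fits $\mathbf z$ and $\mathrm{er}_P(h)\ge\mathrm{est}^+_{CV}+cd/n$.*

## 8 Application to support vector machines and neural networks

**Hard margins.** Let $\mathcal K$ be a reproducing kernel Hilbert space in which $|f(x)|\le\|f\|$. Take $\mathcal H$ to be its unit ball and $\Omega(f)=\|f\|^2$, so that (2) holds. If $\mathcal H$ separates $\mathbf z$ with margin $2\gamma$, then $D(\mathbf z)\le1$, and $h$ and the $h_i$ are hard-margin support vector machines. For $m\ge1/\gamma$, the error term of Theorem 9 is
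$$\frac Cn\left(\frac{\ln(e\gamma m)}{\gamma^3m}+\frac{\sqrt t}\gamma+t\right).$$
For fixed $\delta$ and small $\gamma$, this is of lower order than the optimal resubstitution bound $1/(\gamma^2n)$ of [14] as soon as $m\gg1/\gamma$. It is $O(1/(\gamma n))$ once $m\ge\gamma^{-2}\ln(1/\gamma)$.

**Soft margins.** Anthony and Holden also asked for bounds that allow training errors. The following result needs no separability and no bound on the norm.

**Theorem 12** *Let $L(\mathbf w)$ minimise $\|f\|^2+\sum_{z\in\mathbf w}(1-f[z])_+^2$ over $\mathcal K$, and take $\gamma=1$. Let $Q=\frac1n\sum_i\sum_{z\in\mathbf z_i}(1-h_i[z])_+^2$ be the cross-validated loss. For any $P$ and fixed $\eta\in(0,1]$, with probability at least $1-\delta$,*
$$(1-\eta)\min\{\mathrm{er}_P(h),\tfrac12\}\le\mathrm{est}^+_{CV}+\frac{CQ\ln(en)}m+\frac{Ct}{\eta n}.$$

**Proof** We use the standard reduction to hard margins [11]. Attach an independent uniform tag $u\in[0,1]$ to each example. Consider the functions $f(x)+\xi(u)$, where $f\in\mathcal K$ and $\xi$ has finite support. The penalty $2\|f\|^2+2\sum_u\xi(u)^2$ satisfies (2).

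The tags are almost surely distinct. The penalised algorithm then returns the soft-margin solution $f$, with $\xi$ holding its slacks. Since $\xi$ vanishes at fresh and held-out tags, the error and the estimate are those of the original algorithm.

Using $h_i$ as a candidate for the whole sample shows that $\Delta\le2nQ/m$. Using $f=0$ shows that $D(\mathbf z)\le8n$. Now apply Theorem 8 with $\theta=n$. □

**Votes and networks.** Let $\mathcal H$ be the convex hull of $M\ge2$ functions mapping into $[-1,1]$. Let $\Omega(f)$ be twice the least relative entropy, with respect to uniform weights, of a weight vector representing $f$. Pinsker's inequality gives (2). Theorem 9 then applies with $d=2\gamma^{-2}\ln M$ whenever margin $2\gamma$ is attainable.

Now let $\mathcal F$ be any class with a cover of size $M$ and radius less than $\gamma_0$ in the supremum norm on $X$. The bounded-weight sigmoid networks of [3, Section 8] are uniformly Lipschitz on a cube, so they have such a cover whatever their number of units. Form the vote over the signs of the cover elements, with $\gamma=1/2$. If $\mathcal F$ separates $\mathbf z$ with margin $\gamma_0$, one of these signs is correct on all of $\mathbf z$. For every $m\ge2$, the error term for the vote is then
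$$\frac Cn\left(\frac{\ln(em)}m\ln M+\sqrt{t\ln M}+t\right).$$

## 9 Proofs

We use the following averaging argument several times (compare [6]). If $\mathbb Ee^{U_i}\le K$ for each $i$, then Jensen's and Markov's inequalities give
$$\Pr\left\{\frac1m\sum_{i=1}^mU_i>\ln\frac K\delta\right\}\le\delta,\tag{4}$$
whatever the dependence among the $U_i$.

### 9.1 Two exponential inequalities

In this subsection and the next, $L$ is a support algorithm. Thus its output $g$ is unchanged when examples outside $V(g)$ are added or deleted.

Fix $\lambda\in(0,1/2]$. For $x\in[0,1]$ and $\rho\in[0,1/2]$, put
$$\psi(x,\rho)=x\ln(1-\lambda)+(1-x)\ln\left(1+\frac{\lambda\rho}{1-\rho}\right).$$
Since $\ln(1-\lambda)\ge-\lambda-\lambda^2$, and $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, we have
$$\psi(x,\rho)\ge\lambda\frac{\rho-x}{1-\rho}-\lambda^2(x+\rho).\tag{5}$$

The first lemma compares the probability of $V(g)$ with the number of training examples it contains. It is an exponential form of the relation studied in [9].

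**Lemma 13** *Let $g$ be the output of $L$ on an i.i.d. sample from $P$. Among $s$ fixed positions of the sample, let $k$ be the number whose examples lie in $V(g)$. With $\rho(g)=\min\{P(V(g)),1/2\}$, we have $\mathbb E\exp\big(s\psi(k/s,\rho(g))\big)\le1$.*

**Proof** The random variable is the product, over the $s$ positions $j$, of
$$1-\lambda+\lambda\frac{\mathbf 1\{z_j\notin V(g)\}}{1-\rho(g)}.$$
On expansion it is a convex combination, over subsets $S$ of these positions, of the variables
$$(1-\rho(g))^{-|S|}\,\mathbf 1\{z_j\notin V(g)\text{ for all }j\in S\}.$$
When the indicator is 1, $g$ equals the output $g_S$ obtained after deleting $S$. So the variable is at most the same expression with $g_S$ in place of $g$. As $g_S$ is independent of the examples in $S$, that expression has expectation at most 1. □

The second lemma compares the training examples in $V(g)$ with the held-out ones, for a fixed sample. The partition used in its proof is familiar from violator spaces [8], and the conclusion is an exponential relative of the sampling lemma of [13].

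**Lemma 14** *Fix samples $\mathbf e$ and $\mathbf u$, where $\mathbf u$ has length $N=s+b$, with $b\le s$ and $\lambda s\ge1$. Fix $p\in[0,1/2]$. Let $F$ be a uniformly random set of $b$ positions of $\mathbf u$, and let $g$ be the output of $L$ on $\mathbf e$ together with the examples of $\mathbf u$ outside $F$. Let $a$ and $k$ count the examples of $\mathbf u$ in $V(g)$ that lie inside and outside $F$, respectively. With $\rho=\min\{p,k/s\}$,*
$$\mathbb E\exp\big(b\psi(a/b,\rho)-16\lambda^2pb\big)\le1.$$

**Proof** For a set $F$ of any size, let $A\subseteq F$ and $K\subseteq F^c$ be the sets of positions counted by $a$ and $k$. Suppose that $F'\supseteq A$ and $F'\cap K=\emptyset$. Then $F'$ differs from $F$ only at examples outside $V(g)$, so it gives the same $g$, $A$ and $K$. Hence the subsets of positions are partitioned into cells of the form $\{F':A\subseteq F',\ F'\cap K=\emptyset\}$.

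Write $(x)_j=x(x-1)\cdots(x-j+1)$. A uniform set of size $b$ belongs to a given cell with probability
$$\pi=\frac{(b)_a(s)_k}{(N)_{a+k}}.$$
Now thin this set, removing each element independently with probability $\lambda$. If $\pi>0$, the thinned set belongs to the cell with probability
$$\pi'=(1-\lambda)^a\,\frac{(b)_a\,\mathbb E(s+\nu)_k}{(N)_{a+k}},\qquad\nu\sim\mathrm{Bin}(b-a,\lambda).$$
The numbers $\pi'$ sum to at most 1. So the ratio $\pi'/\pi$, evaluated at the cell of $F$, has expectation at most 1. It remains to bound this ratio from below.

Put $\omega=\rho/(1-\rho)$, so that $\omega\le2p\le1$. Since $k\ge\rho s$,
$$\frac{(s+\nu)_k}{(s)_k}=\prod_{l=1}^\nu\frac{s+l}{s+l-k}\ge\prod_{l=1}^\nu(1+\omega_l),\qquad\omega_l=\frac{\rho s}{(1-\rho)s+l}.$$
We have $0\le\omega-\omega_l\le2\omega l/s$, and therefore $\ln(1+\omega_l)\ge\ln(1+\omega)-2\omega l/s$. It follows that
$$\frac{\mathbb E(s+\nu)_k}{(s)_k}\ge\mathbb E\left[(1+\omega)^\nu e^{-\omega\nu(\nu+1)/s}\right]=(1+\lambda\omega)^{b-a}\,\mathbb Ee^{-\omega\nu'(\nu'+1)/s}.$$
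Here $\nu'$ is binomial with $b-a$ trials and success probability $\lambda(1+\omega)/(1+\lambda\omega)\le2\lambda$. By the assumptions on $s$,
$$\frac{\mathbb E\nu'(\nu'+1)}s\le\frac{4\lambda^2b^2+4\lambda b}s\le8\lambda^2b.$$
Jensen's inequality now gives $\pi'/\pi\ge(1-\lambda)^a(1+\lambda\omega)^{b-a}e^{-16\lambda^2pb}$, as required. □

### 9.2 Combining the folds

Put $R_i=P(V(h_i))$ and $p=\min\{\mathrm{er}_P(h),1/2\}$.

**Proposition 15** *For fixed $\eta\in(0,1]$, with probability at least $1-\delta$,*
$$(1-\eta)p\le\mathrm{est}^+_{CV}+\frac2m\sum_{i=1}^m(p-R_i)_++\frac{176\,t}{\eta n}.$$

**Proof** Take $\lambda=\eta/22$. We may assume that $\lambda n\ge3$, since otherwise the last term exceeds 1.

For $i\le\lceil m/2\rceil$, let the *reference sample* of fold $i$ consist of all later folds. For the other values of $i$, let it consist of all earlier folds. Its size $s_i$ is at least $\max\{b,n/3\}$. Let $k_i$ be the number of its examples in $V(h_i)$, and put
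$$\rho_i=\min\{p,k_i/s_i\},\qquad M_i=\exp\big(b\psi(\hat R_i,\rho_i)-16\lambda^2pb\big).$$

Generate $\mathbf z$ by drawing $n$ examples and then ordering them at random. Condition on the examples, which fixes $p$. For $i\le\lceil m/2\rceil$, the variable $M_i$ is determined by the first $i$ folds. By Lemma 14, with $\mathbf e$ consisting of the first $i-1$ folds, its expectation given those folds is at most 1. Hence $\mathbb E\prod_{i\le\lceil m/2\rceil}M_i\le1$. Revealing the folds in reverse order gives the same bound for the product of the other $M_i$. So with probability at least $1-\delta/2$,
$$\sum_{i=1}^m\ln M_i\le2t.\tag{6}$$

For $x\in[0,1]$ and $0\le\rho\le p$,
$$\frac{p-x}{1-p}-\frac{\rho-x}{1-\rho}=\frac{(1-x)(p-\rho)}{(1-p)(1-\rho)}\le\frac{2(p-\rho)}{1-p}.$$
Together with (5), this yields
$$\ln M_i\ge\frac{\lambda b}{1-p}\Big(p-\hat R_i-2(p-\rho_i)-\lambda(\hat R_i+17p)\Big).$$
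Therefore (6) implies
$$(1-18\lambda)p\le\mathrm{est}^+_{CV}+\frac2m\sum_{i=1}^m(p-\rho_i)+\frac{2t}{\lambda n}.\tag{7}$$
Here we used $\mathrm{est}^+_{CV}\le p$; if that fails, (7) is trivial.

It remains to pass from $\rho_i$ to $R_i$. Let
$$G_i=\big((1-2\lambda)\min\{R_i,1/2\}-k_i/s_i\big)_+.$$
When $G_i>0$, inequality (5) gives $\psi(k_i/s_i,\min\{R_i,1/2\})\ge\lambda G_i$. Lemma 13 therefore gives $\mathbb Ee^{\lambda nG_i/3}\le2$. By (4), with probability at least $1-\delta/2$ the average of the $G_i$ is at most $3t/(\lambda n)$. Finally,
$$p-\rho_i=(p-k_i/s_i)_+\le(p-R_i)_++2\lambda p+G_i.$$
Substituting in (7) gives the result, since $22\lambda=\eta$ and $8/\lambda=176/\eta$. □

### 9.3 Ghost samples and covers

We next bound the error introduced by refitting. The following moment form of symmetrization follows [14, Section 4].

Let $n/2\le s\le n$. Suppose that each integer $r\ge0$ and each sample $\mathbf w\in Z^s$ determine a family $\mathcal E_r(\mathbf w)$ of subsets of $Z$, independently of the order of $\mathbf w$. Given $\mathbf u\in Z^{s+q}$, call a set $S$ of $q$ positions *$r$-admissible* if some member of $\mathcal E_r(\mathbf u\backslash\mathbf u_S)$ contains all the examples of $\mathbf u_S$.

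**Lemma 16** *Suppose that for all $r$, all $1\le q\le n$ and all $\mathbf u$, at most $e^{r+2q}$ sets are $r$-admissible. Then for $\mathbf w\sim P^s$ there is a random variable $Y\ge0$ with $\mathbb Ee^{Y/2}\le7$ such that*
$$P(E)\le\frac{41}n(2r+Y)\qquad\text{for all }r\text{ and all }E\in\mathcal E_r(\mathbf w).$$

**Proof** Let $W_r=\sup_{E\in\mathcal E_r(\mathbf w)}P(E)$, with $W_r=0$ if the family is empty. Append $q$ independent examples to $\mathbf w$. The probability that their positions form an $r$-admissible set is at least $\mathbb EW_r^q$. By exchangeability,
$$\mathbb EW_r^q\le e^{r+2q}\Big/\binom{s+q}q\le e^r(e^2q/s)^q.$$
Since $e^3/s\le41/n$, Markov's inequality gives $\Pr\{W_r>41q/n\}\le e^{r-q}$. This also holds trivially for $q>n$.

Put $Y=\sup_r(nW_r/41-2r)_+$. Taking $q=2r+j$ and summing over $r$ gives $\Pr\{Y>j\}\le1.6e^{-j}$ for integers $j\ge1$. Hence $\mathbb Ee^{Y/2}\le1.6\sum_{j\ge0}e^{(j+1)/2-j}\le7$. □

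A complexity that depends on the algorithm's output must ordinarily account for all the outputs on subsamples of $\mathbf u$, as in algorithmic luckiness [15]. We avoid this by using only ghost examples that the fold hypothesis already fits. There is then just one output to consider.

**Proof of Theorems 5 and 6** Let $\mathcal E_r(\mathbf w)$ consist of the sets
$$\{z:f[z]\le0,\ L(\mathbf w)[z]\ge\gamma\},$$
where $f\in\mathcal H_r(L(\mathbf w))$ fits $\mathbf w$.

Suppose that $S$ is $r$-admissible. Then $L(\mathbf u\backslash\mathbf u_S)$ fits $\mathbf u_S$, so it equals $L(\mathbf u)$ because $L$ is conservative. Thus some $f$ in the single class $\mathcal H_r(L(\mathbf u))$ has $f[u_j]\le0$ for $j\in S$ and $f[u_j]\ge\gamma$ for $j\notin S$. Any approximation to $f$ within less than $\gamma/2$ determines $S$. Split the positions into two groups of size at most $n$ and cover each group. By (1), at most $e^r$ sets are admissible.

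Apply Lemma 16 to each $\mathbf z\backslash\mathbf z_i$. Whenever $h$ fits $\mathbf z$, we obtain
$$\mathrm{er}_P(h)\le\mathrm{er}^\gamma_P(h_i)+\frac{41}n(2r_i+Y_i),\qquad\text{where }\mathbb Ee^{Y_i/2}\le7.\tag{8}$$
Since $\mathrm{er}_P^\gamma(h_i)\le R_i$, this bounds $(p-R_i)_+$. Theorem 6 follows from Proposition 15 and from (4) applied to the $Y_i/2$, each at confidence $1-\delta/2$.

For Theorem 5, note that $\mathbf z_i$ is independent of $h_i$. Using $e^{-\eta}\le1-\eta+\eta^2/2$, we get
$$\mathbb E\exp\Big(\eta b\big[(1-\eta/2)\,\mathrm{er}_P^\gamma(h_i)-\mathrm{er}^\gamma_{\mathbf z_i}(h_i)\big]\Big)\le1.$$
Combine this with (8), using Markov's inequality at $i=m$ for the holdout estimate and (4) for cross-validation. □

**Proof of Corollary 7** Apply Lemma 16 with $s=n$. For $r\ge2B$, take the sets $\{z:f[z]\le0\}$ with $f\in\mathcal H$ fitting the sample, and for smaller $r$ take no sets. The same covering argument shows that, with probability at least $1-\delta/2$, if $h$ fits $\mathbf z$ then $\mathrm{er}_P(h)\le C_0B/n$, for an absolute constant $C_0$.

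If $C_0B/n>1/2$, then $\min\{B,B^2/m\}\ge cn$ and the corollary is trivial. Otherwise use Theorem 6 at confidence $1-\delta/2$, with $\eta=\sqrt{t/B}$. Take $\mathcal H_r(g)=\{g\}$ for $r<2B$, and $\mathcal H_r(g)=\mathcal H$ for larger $r$.

A fold with $\hat R_i=0$ has $h_i=h$, and so $r_i=0$. At most $n\,\mathrm{est}^+_{CV}$ folds have $\hat R_i>0$. We may suppose that $\mathrm{est}^+_{CV}\le\mathrm{er}_P(h)$, and then $\bar r\le\lceil2B\rceil\min\{1,C_0B/m\}$. Both $\eta\,\mathrm{er}_P(h)$ and $t/(\eta n)$ are at most $C\sqrt{Bt}/n$. □

### 9.4 Using strong convexity

We now work in the setting of Section 6.

**Lemma 17** *Suppose that $D(\mathbf w)<\infty$, that $\sigma\ge0$, and that $f\in\mathcal H$ has $f[z]\ge\gamma-\sigma$ throughout $\mathbf w$. Then $\Omega(L(\mathbf w))\le\Omega(f)+\sigma D(\mathbf w)/\gamma$.*

**Proof** Let $f^*$ have margin at least $2\gamma$ on $\mathbf w$, and put $\tau=\sigma/(\gamma+\sigma)$. Then $(1-\tau)f+\tau f^*$ fits $\mathbf w$ and has penalty at most $\Omega(f)+\sigma\Omega(f^*)/\gamma$. □

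For the squared Hilbert norm, the next lemma is the entropy bound of Hanneke and Kontorovich [14], and the induction and potential function are theirs. We replace their variance by a Jensen gap, and their use of optimality conditions by Lemma 17.

**Lemma 18** *Fix samples $\mathbf e,\mathbf u$ and a nonempty family $\mathcal A$ of sets of $q$ positions of $\mathbf u$. For $S\in\mathcal A$, let $\mathbf w_S$ consist of $\mathbf e$ and $\mathbf u\backslash\mathbf u_S$. Suppose that $D(\mathbf w_S)<\infty$, and that $v_S=L(\mathbf w_S)$ has $v_S[u_j]\le0$ for all $j\in S$. With averages taken over $S\in\mathcal A$, put*
$$\bar v=\operatorname{avg}v_S,\qquad J=\operatorname{avg}\Omega(v_S)-\Omega(\bar v),\qquad\bar D=\operatorname{avg}D(\mathbf w_S).$$
*Then $0\le J\le\bar D$ and $\ln|\mathcal A|\le2\gamma^{-2}J\ln(e^2\bar D/J)+2q$, where the first term is zero if $J=0$.*

**Proof** Dividing the functions by $\gamma$ and the penalty by $\gamma^2$, we may take $\gamma=1$. Convexity gives $J\geq0$. Since $\Omega\ge0$ and $\Omega(v_S)\le D(\mathbf w_S)$, we have $J\le\bar D$.

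The function $\Phi(J,D)=2J\ln(e^2D/J)$ is jointly concave on $0\le J\le D$, and $\partial\Phi/\partial J=2\ln(eD/J)$. Let $q'$ be $q$ minus the number of positions common to all members of $\mathcal A$. We prove that $\ln|\mathcal A|\le\Phi(J,\bar D)+2q'$, by induction on $|\mathcal A|$. The case $|\mathcal A|=1$ is clear.

Otherwise, among the positions belonging to some but not all members of $\mathcal A$, choose $j$ to minimise $\bar v[u_j]$. Let $\mathcal A_1$ consist of the members containing $j$, and $\mathcal A_0$ of the others. Put $\alpha=|\mathcal A_1|/|\mathcal A|$, and use subscripts for the quantities belonging to the two subfamilies.

We have $\bar v_0[u_j]\ge1$ and $\bar v_1[u_j]\le0$, so $\zeta=\bar v_0[u_j]-\bar v_1[u_j]\ge1$. By (2),
$$J-\alpha J_1-(1-\alpha)J_0\ge\alpha(1-\alpha)\zeta^2.\tag{9}$$
In particular, $J>0$.

Also $\bar v[u_j]\ge1-\alpha\zeta$. On $\mathbf e$, and at positions in no member of $\mathcal A$, the function $\bar v$ has margin at least 1. By the choice of $j$, it therefore has margin at least $1-\alpha\zeta$ on every $\mathbf w_S$. Averaging Lemma 17 over $S$ gives
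$$J\le\alpha\zeta\bar D.\tag{10}$$

Let $\mathrm{Ent}(\alpha)$ denote the binary entropy, so that
$$\ln|\mathcal A|=\mathrm{Ent}(\alpha)+\alpha\ln|\mathcal A_1|+(1-\alpha)\ln|\mathcal A_0|.$$
We have $q'_1\le q'-1$ and $q'_0\le q'$. The induction hypothesis, concavity and (9) give
$$\ln|\mathcal A|\le\Phi(J,\bar D)+2q'+\mathrm{Ent}(\alpha)-2\alpha-2\alpha(1-\alpha)\zeta^2\ln(e\bar D/J).$$
Now $\mathrm{Ent}(\alpha)\le\alpha+\alpha\ln(1/\alpha)$. If $\alpha\ge1/2$, this is at most $2\alpha$. If $\alpha<1/2$, then (10) gives
$$\ln(1/\alpha)\le\ln(\zeta\bar D/J)\le2(1-\alpha)\zeta^2\ln(e\bar D/J).$$
In both cases the induction is complete. □

Since $\Phi(J,\bar D)\le4\bar D$, we recover (3). Apply Lemma 16 with $s=n$, letting $\mathcal E_r(\mathbf w)$ contain just $\{z:L(\mathbf w)[z]\le0\}$ when $4D(\mathbf w)/\gamma^2\le r$, and nothing otherwise. The additional step needed for Theorem 8 is to bound $J$ by the increase in penalty caused by one fold.

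**Proof of Theorem 8** Condition on $\mathbf e=\mathbf z_i$. Let $\mathcal E_r(\mathbf w)$ contain the single set
$$\{z:L(\mathbf{we})[z]\le0,\ L(\mathbf w)[z]>\gamma\}$$
if $D(\mathbf{we})<\infty$ and
$$\frac2{\gamma^2}\left(\big[\Omega(L(\mathbf{we}))-\Omega(L(\mathbf w))\big]\ln(e\theta)+\frac{D(\mathbf{we})}\theta\right)\le r.\tag{11}$$
Otherwise let it be empty. Suppose that the family $\mathcal A$ of $r$-admissible sets for $\mathbf u$ is nonempty. It satisfies the hypotheses of Lemma 18.

As before, $L(\mathbf u\backslash\mathbf u_S)$ equals $g=L(\mathbf u)$ for all $S\in\mathcal A$. Let $\mathbf k$ consist of the examples of $\mathbf u$ in $V(g)$. By the support property, $g=L(\mathbf k)$. No admissible set contains a position of $\mathbf k$, so every $v_S$ fits $\mathbf k$, and hence so does $\bar v$. Therefore $\Omega(\bar v)\ge\Omega(g)$, and
$$J\le\operatorname{avg}\big[\Omega(v_S)-\Omega(g)\big].$$
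Since $\ln(ey)\le y$, we have $J\ln(e^2\bar D/J)\le J\ln(e\theta)+\bar D/\theta$. Lemma 18 and (11) now give $|\mathcal A|\le e^{r+2q}$.

By Lemma 16, whenever $D(\mathbf z)<\infty$,
$$(p-R_i)_+\le\frac Cn\left(\frac{[\Omega(h)-\Omega(h_i)]\ln(e\theta)+D(\mathbf z)/\theta}{\gamma^2}+1+Y_i\right),$$
where $\mathbb Ee^{Y_i/2}\le7$. Average over $i$, and apply (4) and Proposition 15. □

**Proof of Theorem 9** Each example of $\mathbf z$ has margin at least $\gamma$ under $m-1$ of the $h_i$, and at least $-1$ under the remaining one. So the average of the $h_i$ has margin at least $\gamma-2/m$ on $\mathbf z$. Lemma 17 and convexity give $\Delta\le2D(\mathbf z)/(\gamma m)$. Apply Theorem 8 with $\theta=\gamma m$ and $\eta=\sqrt{t/(d+t)}$, and bound $\eta\,\mathrm{er}_P(h)$ by (3). □

### 9.5 Proof of the lower bounds

In all the examples, $P$ gives every point the label $+1$.

**Proof of Theorem 10** *Part 1.* We construct a constraint that is slack for every $h_i$ but forces $h$ to misclassify many unseen points.

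Put $\beta=1/(\gamma m)\le1/e$ and $k=\sqrt d$. Let $X$ be the disjoint union of two points $x_0,x_*$, a set $A$ of $d$ points, and an interval $I$. Give each point of $A$ mass $\ln(1/\beta)/n$. Spread mass $k/n$ uniformly over $I$, and put the rest on $x_0$.

The functions in $\mathcal H$ have parameters $\tau\in[0,1]$, $u\in[0,1]^A$ and a finitely supported $w:I\to[0,1]$, subject to
$$\frac mk\sum_xw(x)\le m-\frac12+\tau+\frac1{\beta d}\sum_au_a.\tag{12}$$
They are given by $f(x_0)=1$, $f(x_*)=\tau$, and
$$f(a)=\gamma\Big(1+\frac\beta{50}+\tau-4u_a\Big)\quad(a\in A),\qquad f(x)=\gamma(1+\tau)-\frac{1-w(x)}2\quad(x\in I).$$
This parametrisation is affine and one-to-one, and the values lie in $[-1,1]$. Take
$$\Omega(f)=32\gamma^2\sum_au_a^2+\sum_xw(x)^2+\tau^2+2000\gamma^2d\,\tau.$$
Condition (2) follows from $(y+y')^2\le2y^2+2y'^2$. In minimising $\Omega$ we may take $w=0$ off the sample. The problem is then compact and strictly convex, so it has a unique solution when feasible.

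Let $d\to\infty$. By Chebyshev's inequality, with probability tending to 1, each fold contains $(1+o(1))k/m$ points of $I$, and $(1+o(1))\beta d$ points of $A$ are unseen. (The events that different points are unseen are negatively correlated.) We assume these counts from now on.

The choice $\tau=1$, $u=0$, with $w$ the indicator of the seen points, satisfies (12) and has margin $2\gamma$. Hence $D(\mathbf z)\le2001\gamma^2d$.

For each $h_i$, the left side of (12) is at most $m-1+o(1)$, so the minimiser has $u=0$. Thus $h_i>\gamma$ on $A\cup\{x_0\}$, and $\mathrm{est}^+_{CV}\le2k/n$.

For $h$, compare with the feasible choice in which $\tau=0$, $w$ indicates the seen points of $I$, and $u$ indicates the unseen points of $A$. Its penalty is $(32+o(1))\gamma^2\beta d$, so $h$ has $\tau\le\beta/50$. Since $h$ fits $\mathbf z$, it has $u_a\le\beta/100$ at seen points of $A$, and $w\ge1-1/(25m)$ at seen points of $I$. Now (12) forces
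$$\frac1{\beta d}\sum_{a\text{ unseen}}u_a\ge\frac12-\frac1{25}-\frac1{50}-\frac1{100}-o(1).$$
By uniqueness and symmetry, the unseen points share one value of $u_a$, which therefore exceeds $0.4$. All of them are misclassified, so $\mathrm{er}_P(h)\ge(1-o(1))\beta d\ln(1/\beta)/n$. The error is below $1/2$ because $x_0$ has mass tending to 1. As $k=o(d)$, Part 1 follows.

*Part 2.* Let $X=\{x_0\}\cup I$, where $I$ has uniform mass $d/n$. Take the functions with $f(x_0)=1$ that map $I$ into $[-\gamma,2\gamma]$ and equal $-\gamma$ at all but finitely many points of $I$. Let $\Omega(f)=\sum_{x\in I}(f(x)+\gamma)^2$.

If $K$ sample points fall in $I$, then $\mathrm{er}_P(h)=d/n$, $\mathrm{est}^+_{CV}=K/n$ and $D(\mathbf z)=9\gamma^2K$. By the central limit theorem, $K\le d-\sqrt d/2$ with probability at least $1/4$ for large $d$. □

**Proof of Theorem 11** *Part 1.* Let $X=\{x_0\}\cup I_1\cup I_2$, where the two disjoint intervals each have uniform mass $d/n$. The algorithm ignores negative examples. Let $T_1,T_2$ be the sets of positive examples it sees in $I_1,I_2$. Its output is as follows.

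- It equals $1$ at $x_0$, $\gamma$ on $T_1$, and $-\gamma$ on the rest of $I_1$.
- If $|T_1|$ is even, it equals $1$ on $I_2$.
- If $|T_1|$ is odd, it equals $\gamma$ on $T_2$ and $-\gamma$ on the rest of $I_2$.

If this function takes the value $\gamma$ at more than $4d$ points, the algorithm returns zero instead. This is a support algorithm. Its outputs have at most $1+2\sum_{l\le4d}\binom jl$ restrictions to any $j$ points, so their fat-shattering dimension is at most $Cd$.

Let $K_1,K_2$ count the sample points in $I_1,I_2$. Let $W$ count the sample points of $I_2$ whose fold contains an odd number of points of $I_1$. If $K_1$ is odd and $K_1+K_2\le4d$, then $h$ fits $\mathbf z$ and
$$n\big(\mathrm{er}_P(h)-\mathrm{est}^+_{CV}\big)=2d-K_1-K_2+W.\tag{13}$$
Since $b\ge2$,
$$\mu=\mathbb EW=\frac d2\Big(1-(1-2d/n)^{b-1}\Big)\ge\frac14\min\{d,d^2/m\}.$$

Suppose first that $\mu\ge160\sqrt d$. A binomial variable with success probability at most $1/2$ is even with probability at least $1/2$. Applying this to the other folds shows that $W'=W\mathbf 1\{K_1\text{ odd}\}$ has mean at least $\mu/2$.

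The folds are independent, and pairs of distinct positions in a common fold contribute at most $\mu d/m$ to $\mathbb EW^2$. Hence $\mathbb EW^2\le\mu^2+\mu(1+d/m)\le6\mu^2$. The Paley–Zygmund inequality gives $\Pr\{W'\ge\mu/4\}\ge1/96$. Chebyshev's inequality gives $\Pr\{K_1+K_2>2d+\mu/8\}\le1/200$. So with probability at least $1/200$, equation (13) holds and its right side is at least $\mu/8$. This suffices.

If $\mu<160\sqrt d$, we need only a gap of order $\sqrt d/n$. Modify the algorithm so that it always follows the even rule. When $K_1\le4d$, the gap is $(d-K_1)/n$. By the Berry–Esseen theorem, it exceeds $\sqrt d/(2n)$ with probability at least $c$.

*Part 2.* For $m\le d$, use Part 1. For $m>d$, put $\epsilon=d/n$, $\pi=(1-\epsilon)^n$ and $N=\lceil1/(40\pi)\rceil$. Then $4^{-d}\le\pi\le e^{-d}$ and $1/40\le N\pi\le1/20$.

Let $X=\{-1,1\}^N$, with independent coordinates, each equal to $-1$ with probability $\epsilon$. Let $f_1,\dots,f_N$ be the coordinate functions, let $f_{N+1}=1$, and use the penalty $\Omega(f_l)=l$. The algorithm is conservative, and the class has dimension at most $\log_2(N+1)\le Cd$.

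Let $G$ be the event that some $f_l$ with $l\le N$ fits $\mathbf z$. Then $\Pr(G)\ge N\pi-(N\pi)^2/2$, and $\mathrm{er}_P(h)=d/n$ on $G$.

Let $U_l$ be the number of errors of $f_l$ on $\mathbf z$ if these all lie in one fold, and zero otherwise. Then $n\,\mathrm{est}^+_{CV}\le\sum_lU_l$. Since $b\epsilon\le1$, we have $\mathbb EU_l=d(1-\epsilon)^{n-b}\le4d\pi$. The coordinates are independent and $U_l=0$ when $f_l$ fits, so
$$\mathbb E\Big[\mathbf 1_G\sum_lU_l\Big]\le4d(N\pi)^2.$$
By Markov's inequality, the probability that $G$ holds and $\mathrm{est}^+_{CV}\le d/(2n)$ is at least $N\pi-8.5(N\pi)^2\ge1/70$. □

## 10 Conclusions and further work

For margin algorithms defined by convex penalties, cross-validation satisfies bounds of lower order than those available for resubstitution. The factor $m$ and the term $\sqrt{m/n}$ in Theorem 1 disappear, and only the complexity of refitting remains. For strongly convex penalties on bounded classes we have found the worst-case order of that complexity. Our constants are large, and we have not tried to optimise them.

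The classes in Theorem 10 are built for the purpose. We do not know whether the term $\ln(e\gamma m)/(\gamma^3mn)$ can be reduced for the unit ball of a Hilbert space.

Proposition 15 depends on testing each $h_i$ at its own training margin, with ties counted. The adaptive estimates of [3] test at a margin that may be smaller, and ordinary cross-validation tests at margin zero. It would be interesting to know whether strong convexity gives these estimates the same exponential confidence.
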